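# A SHARP GAP BETWEEN TEMPORAL-DIFFERENCE AND LEAST-SQUARES GUIDANCE ON CONVEX SHIFT-INVARIANT CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal-difference (TD) guidance was proposed because a value function fitted by regression may have inaccurate gradients. We determine how much TD can gain when both methods are solved at the population level over the same bounded, convex, shift-invariant class, for bounded data smoothed by Gaussian noise. For every dimension $d$ and every $\varepsilon\le c/\sqrt d$, we construct a problem and a class on which both methods have value error at most $\varepsilon$. TD guidance samples the target exactly, while least-squares guidance has squared gradient error and squared terminal total variation at least $c\sqrt d\,\varepsilon$. This separation is optimal up to constants. At a fixed horizon and noise floor, least squares has squared gradient error $O(\sqrt d\,\varepsilon)$ on every such class, and the same bound holds for terminal KL divergence given a positive floor and a bounded gradient. With shift-invariant linear features fitted separately at each noise level, the two methods coincide.

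## 1 INTRODUCTION

Guidance steers a diffusion model by adding the drift $\nabla\log f_t^*$, where $f_t^*(x)$ is the expected terminal weight given the noisy state $x$. The usual way to learn $f^*$ is to predict the weight from noisy inputs (Dhariwal & Nichol, 2021). This objective measures values, although the sampler uses gradients.

Anonymous (2026), henceforth the TD paper, proposes bootstrapping across noise levels instead. Two results support the proposal. Its Theorem 1 bounds the value and gradient errors of the TD solution over a convex class. Its Proposition 1 exhibits functions that converge uniformly to $f^*$ while their samplers stay far from the target.

These results do not compare the two training methods. The functions in the counterexample are prescribed, and regression might never select them when smoother alternatives are available. Many classes contain such alternatives automatically: a closed convex class that contains all spatial shifts of its members also contains their Gaussian smoothings. Examples include Lipschitz balls, balls of translation-invariant kernels, and ensembles of fully connected networks with free first-layer biases.

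We ask how large the advantage of TD can be on these classes, and we find its exact order. The results concern population solutions, squared loss, and bounded data smoothed by Gaussian noise.

- **A lower bound for the regression solution.** At value error $\varepsilon\le c/\sqrt d$, the least-squares minimizer can have terminal total variation of order $d^{1/4}\sqrt\varepsilon$, while TD over the same class samples exactly (Theorem 1). In particular, regression can have constant sampling error at value error $O(d^{-1/2})$.
- **A matching limit on the separation.** On every bounded convex shift-invariant class, the squared gradient error of regression is $O(\sqrt d\,\varepsilon)$ (Theorem 2). The gap in Theorem 1 therefore has the largest possible order in both $d$ and $\varepsilon$.
- **No gap for linear features.** For shift-invariant linear features with separate coefficients at each noise level, TD and regression have the same solution (Proposition 1).

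### 1.1 Related work

The closest comparison outside the TD paper is Sahu et al. (2026). They show that excess cross-entropy $\varepsilon^2$ gives squared guidance error $\widetilde O(d\varepsilon)$ at each noise level, under quantitative derivative bounds on the classifier. They also give a tightness example and oscillatory counterexamples. Our bounds are integrated over time and concern the solutions of two training methods over a common class.

Chang et al. (2026) and Suchkov (2026) control guidance error by adding a gradient penalty and a weak residual penalty, respectively. Mou & Zhu (2024) and Mou (2025) use ellipticity to prove Sobolev guarantees for Bellman equations. Mou et al. (2020) prove lower bounds on approximation factors for projected fixed points, a different question from the gap studied here.

Several ingredients are borrowed. The upper bound uses difference quotients (Nirenberg, 1955) and the principle that projection onto a convex set preserved by smoothing respects regularity (Brezis & Stampacchia, 1968; Ouhabaz, 1996). The lower bound uses high-frequency perturbations, as do Sahu et al. (2026) and the TD paper. Its dimension dependence comes from the decoding threshold of a random code (Poltyrev, 1994); Xun & Price (2026) use a related threshold for diffusion query lower bounds.

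## 2 Problem setup

Let $(\xi,Q)$ be a bounded random pair in $\mathbb R^d\times[0,\infty)$ with $\mathbb EQ>0$. The forward process is $X_s=\xi+B_{\sigma^2+s}$ for $s\in[0,T]$, where $B$ is an independent Brownian motion and $\sigma>0$. This is the variance-exploding diffusion with early stopping, as in Remark 2 of the TD paper.

The reverse process $\overline X_t=X_{T-t}$ has law $\nu_t$ and density $\rho_t$. The value function and tilted marginals are

$$f_t^*(x)=\mathbb E[Q\mid \overline X_t=x],\qquad \mu_t^q=\frac{f_t^*}{\mathbb EQ}\,\nu_t.$$

For a positive function $u$, let $\mu^u$ be the terminal law of

$$dY_t=(\nabla\log\rho_t+\nabla\log u_t)(Y_t)\,dt+d\overline B_t,\qquad Y_0\sim\mu_0^q. \tag{1}$$

Every positive constant multiple of $f^*$ produces the target $\mu_T^q$. We write

$$\langle g,h\rangle=\int_0^T\!\!\int g_th_t\rho_t\,dx\,dt,\qquad \|h\|^2=\langle h,h\rangle,$$

$$\|h\|_{\mathscr E}^2=\nu_0(h_0^2)+\nu_T(h_T^2)+\|h\|^2+\|\nabla h\|^2 .$$

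For $a\in\mathbb R^d$, put $h_t^a(x)=h_t(x+a)$. A class $\mathcal F$ of functions on $[0,T]\times\mathbb R^d$ is *shift-invariant* if $h\in\mathcal F$ implies $h^a\in\mathcal F$ for every $a$.

**Assumption 1 (Approximation class).** *The class $\mathcal F$ is convex and shift-invariant. For some $m\ge0$, the weight $Q$ and all members of $\mathcal F$ take values in $[m,m+1]$.*

**Direct regression.** The regression solution $f^{\rm reg}$ minimizes $\int_0^T\mathbb E(u_t(\overline X_t)-Q)^2dt$ over $u\in\mathcal F$. Equivalently, it minimizes the value error $\|u-f^*\|$.

**Temporal-difference method.** Fix $\lambda>0$ and $\beta>1/2$. Let $(Du)_t=e^{-\lambda(T-t)}u_t$ and $\mathcal L_t=\nabla\log\rho_t\cdot\nabla+\frac12\Delta$, and define

$$\mathfrak B(g,h)=\beta\nu_T(g_Th_T)-\langle(\partial_t+\mathcal L_t-\lambda)g,h\rangle,\qquad \mathfrak l(h)=\beta\mathbb E[Qh_T(\overline X_T)].$$

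The TD solution is the function $f^{\rm TD}\in\mathcal F$ satisfying

$$\mathfrak B\big(Df^{\rm TD},D(u-f^{\rm TD})\big)\ge\mathfrak l\big(D(u-f^{\rm TD})\big)\qquad\text{for all }u\in\mathcal F. \tag{2}$$

Let $\mathscr V^{(4)}$ be the completion of the smooth compactly supported functions under the squared norm

$$\|h\|_{\mathscr E}^2+\|\partial_th\|^2+\int_0^T\big(\|h_t\|_{L^4(\nu_t)}^2+\|\nabla h_t\|_{L^4(\nu_t)}^2\big)dt.$$

We use the following part of Theorem 1 of the TD paper, whose diffusion hypotheses hold in our setting. If $f^*\in\mathscr V^{(4)}$ and $\mathcal F$ is nonempty, closed, bounded and convex in $\mathscr V^{(4)}$, then (2) has a unique solution, and

$$\mathfrak B(Df^*,h)=\mathfrak l(h)\qquad\text{for all }h\in\mathscr V^{(4)}. \tag{3}$$

## 3 The gap between temporal differences and regression

We first give a class that separates the methods. We then show that the separation is maximal and identify a case where it disappears.

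### 3.1 A lower bound for direct regression

**Theorem 1 (Separation on a common class).** *There is a universal $c>0$ with the following property. Let $T=\sigma=1$, $d\ge1$ and $0<\varepsilon\le c/\sqrt d$. There exist a bounded pair $(\xi,Q)$ with $Q\in\{1/2,1\}$ and a class $\mathcal F$ of smooth functions with bounded gradients, compact in $\mathscr V^{(4)}$ and satisfying Assumption 1 with $m=1/4$, such that for all $\lambda>0$ and $\beta>1/2$:*

*(i) Both methods have accurate values:*

$$\|f^{\rm reg}-f^*\|\le\|f^{\rm TD}-f^*\|_{\mathscr E}\le\varepsilon.$$

*(ii) The function $f^{\rm TD}$ is a positive constant multiple of $f^*$, so its sampler is exact.*

*(iii) Regression satisfies*

$$\|\nabla(f^{\rm reg}-f^*)\|^2\ge c\sqrt d\,\varepsilon,\qquad d_{\rm TV}(\mu^{f^{\rm reg}},\mu_T^q)^2\ge c\sqrt d\,\varepsilon .$$

See Appendix A for the proof. The class consists of mixtures of shifts of two functions. One is a slightly shrunken copy of $f^*$, which TD selects. The other has better values but carries a fine ripple. The two agree at the terminal time, so the terminal loss does not distinguish them.

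Regression could remove the ripple by averaging shifts. That would also blur the decision boundary, and the ripple survives whenever blurring costs more than it saves. In our high-dimensional example, the label is decided in a boundary layer of space–time mass $O(1/d)$. A residual of height $\sqrt d\,\varepsilon$ on this layer has norm only $O(\varepsilon)$, yet it protects a ripple with gradient energy of order $\sqrt d\,\varepsilon$.

### 3.2 From value error to a matching upper bound

**Theorem 2 (Largest possible separation).** *Suppose Assumption 1 holds and a regression minimizer exists. Put $\varepsilon=\|f^{\rm reg}-f^*\|$ and $K=\sigma^{-1}+5\sqrt T\sigma^{-2}$. Then $f^{\rm reg}$ has a weak spatial gradient, and*

$$\|\nabla(f^{\rm reg}-f^*)\|^2\le K\sqrt d\,\varepsilon. \tag{4}$$

*If also $m>0$ and $\nabla f^{\rm reg}$ is bounded, then*

$$D_{\rm KL}(\mu_T^q\|\mu^{f^{\rm reg}})\le(m+1)(m^{-3}+m^{-5})K\sqrt d\,\varepsilon. \tag{5}$$

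See Appendix B for the proof. Neither the radius of the data nor the bound on $\nabla f^{\rm reg}$ enters the constants.

Regression has the smallest value error in the class. Whenever the TD solution exists, (4) therefore gives

$$\|\nabla(f^{\rm reg}-f^*)\|^2\le K\sqrt d\,\|f^{\rm TD}-f^*\|_{\mathscr E}. \tag{6}$$

Thus the energy error of TD is at least the square of the gradient error of regression, divided by $K\sqrt d$. Theorem 1 attains (6) up to a universal constant. By Pinsker's inequality it also attains (5). For $T=\sigma=1$, $m=1/4$ and value error at most $\varepsilon\le c/\sqrt d$, the largest reduction in terminal KL that TD can provide under these hypotheses is $\Theta(\sqrt d\,\varepsilon)$.

**Remark 1 (Both structural conditions are needed).** Take $Q\equiv1$ and $u=1+\delta\sin(kx_1)$. The class $\{u\}$ is convex, and the class of shifts of $u$ is shift-invariant. In both, the value error is at most $\delta\sqrt T$ while the gradient error diverges with $k$.

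### 3.3 Linear features

Fix a grid $t_0<\dots<t_n=T$ and a linear space $\mathcal X$ of spatial features. Let $\Pi_jW\in\mathcal X$ be the least-squares predictor of a random variable $W$ from $\overline X_{t_j}$. With separate coefficients at each level, the population TD equations, after removing the discount, are

$$u_n=\Pi_nQ,\qquad u_j=\Pi_j\big[u_{j+1}(\overline X_{t_{j+1}})\big].$$

**Proposition 1 (The methods coincide).** *If $\mathcal X$ is a finite-dimensional shift-invariant space of continuous functions of at most exponential growth, then $u_j=\Pi_jQ$ for every $j$.*

See Appendix C for the proof. The proposition covers polynomials of bounded degree and any finite set of sine–cosine pairs. In the terminology of Scherrer (2010), the oblique TD projection is orthogonal for these features.

## 4 Conclusion

On bounded convex shift-invariant classes, the squared gradient error of least-squares guidance has worst-case order $\sqrt d\,\varepsilon$ for $\varepsilon\le c/\sqrt d$, at unit horizon and noise floor. This error can reach the terminal law, and TD can remove the resulting sampling error completely.

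The analysis covers exact population solutions and squared loss. It does not address finite samples or incomplete optimization. The separating class is tailored to the problem, and the high-dimensional data law has large support. Its sampling error occurs at a fine spatial scale, so the argument gives no comparable Wasserstein lower bound.

## A The separating construction

Throughout this appendix, $T=\sigma=1$ and $Q\in\{1/2,1\}$. Write $f=f^*$ and $\tilde f=f-1/2$. The noise variance at time $t$ is $s=2-t$, and $\varphi_s$ is the $N(0,sI)$ density. The symbol $\iint$ denotes Lebesgue integration in $(t,x)$.

Call a smooth function $h$ *localized* if there is a smooth function $h^\infty$ of time alone such that $h-h^\infty$ and all its derivatives decay exponentially in $|x|$, uniformly in $t$. Its shifts are then indexed by the compact space $\mathbb A=\mathbb R^d\cup\{\infty\}$. Put $[a]=\min\{|a|,1\}$.

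The first lemma reduces the theorem to three inequalities about shifts.

**Lemma 1 (From a profile to a class).** *Suppose $f$ and $g$ are localized, $3/8\le g\le1$, and $0<\kappa\le1/2$. Put $r=f-g$ and $v=(1-\kappa)f$. Assume:*

*(a) The function $\psi(a):=\langle r,g-g^a\rangle$ is positive on $\mathbb A\setminus\{0\}$, and $S:=\nabla^2\psi(0)$ is positive definite.*

*(b) $\langle r,g-v^a\rangle>0$ for all $a\in\mathbb A$.*

*(c) $\int\rho_1f_1(f_1-f_1^a)\,dx\ge0$ for all $a\in\mathbb R^d$.*

*Then there is a class with the structural properties in Theorem 1 for which $f^{\rm TD}=v$ and both errors in Theorem 1(iii) are at least $c\min\{1,\operatorname{Tr}S\}$. The constant $c>0$ is universal.*

See Appendix A.1 for the proof. The next two lemmas supply profiles.

**Lemma 2 (A radial profile).** *For every $d$ and $0<\eta\le1/8$, the hypotheses of Lemma 1 can be met with $\kappa=3\eta$ and $\operatorname{Tr}S=c_d\eta$, where $c_d>0$ depends only on $d$.*

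**Lemma 3 (A high-dimensional profile).** *There are universal $d_0,c,C>0$ such that, for $d\ge d_0$ and $0<\eta\le c/\sqrt d$, the hypotheses of Lemma 1 can be met with $\kappa=C\eta$ and $\operatorname{Tr}S\ge c\sqrt d\,\eta$.*

See Appendices A.2 and A.3 for the proofs.

To deduce Theorem 1, use Lemma 2 for the finitely many $d<d_0$ and Lemma 3 otherwise. Choose $\eta$ so that $\kappa=\varepsilon/2$. Lemma 1 gives (ii) and (iii). Since $f_t(\overline X_t)$ is a martingale, Itô's isometry gives

$$\|\nabla f\|^2\le\operatorname{Var}Q\le1/4. \tag{7}$$

Hence $\|v-f\|_{\mathscr E}=\kappa\|f\|_{\mathscr E}\le2\kappa=\varepsilon$. Together with the optimality of $f^{\rm reg}$, this proves (i). ∎

### A.1 Proof of Lemma 1

**The class.** Let $n_1,\dots,n_d$ be orthonormal eigenvectors of $S$, with eigenvalues $s_i$. Partition $\mathbb R^d$ into $d$ parallel slabs with $\nu_1$-masses $s_i/\operatorname{Tr}S$. Choose smooth functions $\zeta_i$ with values in $[0,1]$, compactly supported in the interiors of the respective slabs, such that $\zeta^2:=\sum_i\zeta_i^2$ has $\nu_1(\zeta^2)\ge0.9$. Since $d\mu_1^q/d\nu_1\le2$,

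$$\nu_1(\zeta_i^2)\le s_i/\operatorname{Tr}S,\qquad \mu_1^q(\zeta^2)\ge0.8. \tag{8}$$

Fix a universal nonzero smooth $\chi:\mathbb R\to[0,1]$ supported in $[1/4,3/4]$. Set $\alpha=\min\{\frac12\sqrt{\operatorname{Tr}S},\frac1{20}\}$. For large $k$, define

$$h(x)=\sum_i\zeta_i(x)\sin(kn_i\cdot x),\qquad \chi_t=\chi(k^2(1-t)),\qquad w_t=\alpha\chi_th.$$

Choose a smooth $\theta:[0,1]\to[0,1]$ that vanishes for $t\le1-k^{-4}$ and has $\theta_1=1$. Put $u=g+w+\theta(v-g)$. Then $u_1=v_1$. For large $k$, the time supports of $w$ and $\theta$ are disjoint, so $u$ and $v$ take values in $[1/4,5/4]$. Let

$$\mathcal F=\Big\{\int_{\mathbb A}u^a\,\pi(da)+\int_{\mathbb A}v^a\,\pi'(da):\ \pi,\pi'\ge0,\ \pi(\mathbb A)+\pi'(\mathbb A)=1\Big\}.$$

This class is convex and shift-invariant. For fixed $k$, each derivative is bounded uniformly over the class. Weak compactness of the pairs $(\pi,\pi')$ and dominated convergence give compactness in $\mathscr V^{(4)}$.

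Below, $k\to\infty$ with the problem and the cutoffs $\zeta_i,\chi$ fixed. All remainders are uniform in $a$, $t$ and $x$. We call $[1-k^{-2},1]$ the *window*.

**The TD solution.** By (3), for every $z\in\mathcal F$,

$$\mathfrak B(Dv,D(z-v))-\mathfrak l(D(z-v))=\kappa\beta\int\rho_1f_1(v_1-z_1)\,dx.$$

The slice $z_1$ is a mixture of the functions $(1-\kappa)f_1^a$. Condition (c), extended to $a=\infty$ by continuity, makes the right side nonnegative. Thus $v$ solves (2), and uniqueness gives $f^{\rm TD}=v$.

**The regression solution.** By (a) and compactness, $\psi(a)\ge c'[a]^2$ for some $c'>0$ independent of $k$. We claim that, for large $k$,

$$\|w-w^a\|^2\le\psi(a)\qquad\text{for all }a\in\mathbb A. \tag{9}$$

If $|a|\ge k^{-1/2}$, the left side is $O(k^{-2})$ and the right side is at least $c'/k$. For smaller $a$, disjointness of the cutoffs gives

$$|h^a(x)-h(x)|^2\le k^2\int_0^1\sum_i(a\cdot n_i)^2\zeta_i^2(x+\tau a)\,d\tau+O(k)|a|^2.$$

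Integrating over the window and using (8) bounds the left side of (9) by $(\frac14+o(1))a^\top Sa$. The right side is $(\frac12+o(1))a^\top Sa$, which proves the claim.

Removing the term $\theta(v-g)$ changes the following inner product by $O(k^{-4})$, so

$$\langle f-u,u-u^a\rangle=\psi(a)+\langle r,w-w^a\rangle-\langle w,g-g^a\rangle-\langle w,w-w^a\rangle+O(k^{-4}).$$

The second and third terms are $O(k^{-3})$. Indeed, the window has length $k^{-2}$, and one spatial integration by parts against the sine gives a factor $k^{-1}$. For the fourth term,

$$\langle w,w-w^a\rangle=\tfrac12\|w-w^a\|^2+\tfrac12(\|w\|^2-\|w^a\|^2)\le\tfrac12\psi(a)+O(k^{-2}[a]),$$

because $\int|\rho_t-\rho_t^{-a}|\,dx=O([a])$. Also, $\langle f-u,u-v^a\rangle=\langle r,g-v^a\rangle+O(k^{-2})$. By (b) and compactness, there is therefore $c''>0$, independent of $k$, such that

$$\langle f-u,u-u^a\rangle\ge c''[a]^2-O(k^{-3}),\qquad \langle f-u,u-v^a\rangle\ge c''. \tag{10}$$

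Let $(\pi,\pi')$ represent $f^{\rm reg}$. Expanding $\|f-f^{\rm reg}\|^2\le\|f-u\|^2$ gives $\langle f-u,u-f^{\rm reg}\rangle\le0$. Integrating (10) yields

$$\int[a]^2\,\pi(da)+\pi'(\mathbb A)=O(k^{-3}).$$

In particular, $\int[a]\,d\pi=O(k^{-3/2})$. Since $|\nabla u^a-\nabla u|=O(k^2[a])$, we obtain

$$\nabla f_t^{\rm reg}=\alpha k\chi_tV+O(k^{1/2}),\qquad V(x):=\sum_i\zeta_i(x)\cos(kn_i\cdot x)\,n_i. \tag{11}$$

Integration over the window and the Riemann–Lebesgue lemma now give the gradient bound:

$$\|\nabla(f^{\rm reg}-f)\|^2\ge0.45\,\alpha^2\int\chi^2-o(1).$$

**The terminal law.** Let $Y$ solve (1) with guidance $f^{\rm reg}$. The guidance drift is $O(1)$ outside the window and $O(k)$ inside it. The base score has linear growth. Grönwall's inequality therefore gives

$$\sup_t\mathbb E|\nabla\log\rho_t(Y_t)|=O(1),\qquad \mathbb E|Y_1-Y_t|=O(k^{-1})\ \text{ in the window}.$$

If the terminal total variation is at least $0.1$, the desired bound holds. Otherwise (8) implies $\mathbb E\zeta^2(Y_t)\ge0.7-o(1)$ throughout the window.

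Put $\bar h=\sum_i\zeta_i^2\cos(2kn_i\cdot x)$, so that $2|V|^2=\zeta^2+\bar h$. We have $|\nabla\bar h|\le2k+O(1)$ and $\Delta\bar h=-4k^2\bar h+O(k)$. Itô's formula, (11) and $f^{\rm reg}\ge1/4$ give

$$\Big|\frac d{dt}\mathbb E\bar h(Y_t)+2k^2\mathbb E\bar h(Y_t)\Big|\le8\alpha k^2+O(k^{3/2}).$$

Integrating from time zero gives $|\mathbb E\bar h(Y_t)|\le4\alpha+o(1)$ in the window. Since $\alpha\le1/20$, it follows that $\mathbb E|V(Y_t)|^2\ge1/4-o(1)$ there.

Similarly, $\nabla h=kV+O(1)$ and $\Delta h=-k^2h+O(k)$. Using $f^{\rm reg}\le5/4$,

$$\frac d{dt}\mathbb Eh(Y_t)\ge-\frac{k^2}2\mathbb Eh(Y_t)+\frac45\alpha k^2\chi_t\,\mathbb E|V(Y_t)|^2-O(k^{3/2}).$$

Consequently,

$$\mathbb Eh(Y_1)\ge\frac\alpha5\int_0^1e^{-\tau/2}\chi(\tau)\,d\tau-o(1).$$

On the other hand, $|h|\le1$ and $\mu_1^q(h)\to0$. For large $k$, the terminal total variation is thus at least a universal multiple of $\alpha$. ∎

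### A.2 Proof of Lemma 2

With probability $1/2$, take $(\xi,Q)=(0,1)$. Otherwise take $Q=1/2$ and draw $\xi$ uniformly from the unit ball. For $y$ uniform on that ball,

$$\tilde f_t(x)=\frac1{2+2\mathbb E_y\big[\cosh(x\cdot y/s)e^{-|y|^2/(2s)}\big]}.$$

Thus $f$ is localized. The functions $f_t$, $\rho_t$ and $\rho_tf_t$ are radial and strictly decreasing in $|x|$. For $p=\rho_t$ or $p=\rho_tf_t$, evenness gives

$$\int p(f_t-f_t^a)\,dx=\frac12\int(p-p^a)(f_t-f_t^a)\,dx>0\qquad(a\in\mathbb R^d\setminus\{0\}).$$

The left side is also positive at $a=\infty$. In particular, (c) holds.

Take $g=f-\eta$. The same inequality gives positivity of $\psi$, and $S=\eta\iint\nabla\rho\,\nabla f^\top$ is a positive multiple of $\eta I$. This proves (a). Finally, $f^a\ge1/2$ gives

$$\langle r,g-v^a\rangle\ge\psi(a)+\eta(\kappa/2-\eta)>0,$$

which is (b). ∎

### A.3 Proof of Lemma 3

Fix $d$ and $\eta$. We take $L$ sufficiently large in terms of both. A quantity is *negligible* if it is $O(L^{-j})$ for every $j$, uniformly in time and in the codewords below. Constants without a subscript are universal.

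**The data law.** Let $A$, $\Omega$ and $A'$ be the centered balls of radii $L$, $L+\sqrt L$ and $L+2\sqrt L$. Put

$$\varphi_*=(3\pi e)^{-d/2},\qquad N=\varphi_*|A|,\qquad \rho_*=(|A|+|A'|)^{-1},$$

and restrict $L$ so that $N$ is an even integer. Let $c_1,\dots,c_N\in A$ be codewords that come in opposite pairs. Give each point $(\xi,Q)=(c_j,1)$ mass $\rho_*/\varphi_*$. Place the remaining mass at $Q=1/2$, with density $\rho_*$ for $\xi\in A'$. Then $\Pr(Q=1)=\rho_*|A|\to1/2$ as $L\to\infty$.

With $\Sigma_t(x)=\sum_j\varphi_s(x-c_j)/\varphi_*$ and $b_t=\mathbf 1_{A'}*\varphi_s\le1$, we have

$$\rho=\rho_*(\Sigma+b),\qquad \tilde f=\frac{\Sigma}{2(\Sigma+b)},\qquad \rho_*b=2(1-f)\rho. \tag{12}$$

On $\Omega$, both $1-b$ and $|\nabla b|$ are negligible.

For $x\notin\Omega$, every codeword is at distance at least $|x|-L$ from $x$. The unit ball centered at $(L+\sqrt L)x/|x|$ lies in $A'$ and within distance $|x|-L-\sqrt L/2$ of $x$. Comparing Gaussian densities gives

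$$\tilde f\le\Sigma/b\le C_dN\exp\{-\sqrt L(|x|-L)/8\}\qquad(x\notin\Omega). \tag{13}$$

Hence the supremum and the integral of $\Sigma/b$ outside $\Omega$ are negligible. Each derivative of $\Sigma$ or $b$ is bounded by the function itself times a polynomial in $|x|$, so $f$ is localized.

**Choosing the codewords.** Define $U=\{f>0.9\}$ and $\Gamma=\{0.94\le f\le0.96\}$. By (13), both lie in $[0,1]\times\Omega$. We claim that, for $d\ge d_0$, the codewords can be chosen so that

$$\rho_*|U|\le\frac{192}d,\qquad \langle\mathbf 1_\Gamma,|\nabla f|^2\rangle\ge c,\qquad \rho_*\iint\tilde f\ge c. \tag{14}$$

Draw $N/2$ independent uniform points in $A$ and add their negatives. Let $\ell_s=\log(\varphi_s/\varphi_*)$. For a standard Gaussian $Z$,

$$\ell_s(\sqrt sZ)=\frac d2\log\frac3{2s}+\frac{d-|Z|^2}2. \tag{15}$$

Set

$$p_s:=\varphi_*\int\min\{e^{2\ell_s},1\}\,dx=\mathbb Ee^{-|\ell_s(\sqrt sZ)|}.$$

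The derivative of (15) in $s$ is at most $-d/4$, so $\int_1^2p_s\,ds\le8/d$. As $d\to\infty$, (15) tends in probability to $-\infty$ at $s=7/4$ and to $+\infty$ at $s=1$. In particular, $p_{7/4}\to0$.

For fixed $x$, the truncated sum $\sum_j\min\{e^{\ell_s(x-c_j)},2\}$ has mean at most $1$. Grouping opposite codewords bounds its variance by $8p_s$. Chebyshev's inequality gives

$$\Pr(\Sigma_t(x)\ge2)\le8p_s. \tag{16}$$

This also holds after deleting one pair. On $U$ we have $\Sigma>4b\ge3$, so $\mathbb E[\rho_*|U|]\le64/d$.

Now consider $t=1/4$, where $s=7/4$. Given $Q=1/2$, the noisy state is independent of the codewords, and (16) applies. Given $\xi=c_j$, split $\Sigma$ into three parts:

- The term from $c_j$ tends to zero in probability as $d\to\infty$, by (15).
- The term from $-c_j$ has mean at most $1/N$.
- The remaining codewords are independent of the noisy state, so their sum obeys (16).

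Taking $N\ge d$, we obtain $\mathbb E\,\nu_{1/4}(f_{1/4}>0.9)\le\delta_d$ for a sequence $\delta_d\to0$. By Markov's inequality, some choice of codewords satisfies the first bound in (14) together with

$$\nu_{1/4}(f_{1/4}>0.9)\le3\delta_d.$$

Fix this choice. At $t=1$, given $\xi=c_j$, the term from $c_j$ exceeds $24$ with probability tending to one as $d\to\infty$. Thus $\nu_1(f_1\ge0.98)\ge1/3$ for large $d$ and $L$.

Fix a nonzero smooth convex $\Psi$ that vanishes on $(-\infty,0.94]$ and has $\Psi''\le\mathbf 1_{[0.94,0.96]}$. Itô's formula for the value martingale on $[1/4,1]$ gives

$$\tfrac12\langle\mathbf 1_\Gamma,|\nabla f|^2\rangle\ge\tfrac13\Psi(0.98)-3\delta_d\Psi(1).$$

This proves the second bound in (14).

For the third, (12) gives $\rho_*\int\tilde f_t\,dx\ge2\nu_t((1-f_t)\tilde f_t)$. The right side is nonincreasing in $t$, since it is the mean of a concave function of a martingale. At $t=1/4$ it is at least $0.1(\Pr(Q=1)-3\delta_d)$. Integrating over $[0,1/4]$ completes the proof of (14).

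**The profile and condition (a).** Put $\gamma=\sqrt d\,\eta$ and assume $\gamma\le0.01$. Fix a smooth $F$ with $0\le F'\le1$ that vanishes on $(-\infty,0.9]$ and has $F'=1$ on $[0.92,\infty)$. Define $g$ pointwise by

$$\rho\,(f-g)=\rho_*P(g),\qquad P(z):=\eta(z-\tfrac12)+\gamma F(z). \tag{17}$$

Since $P'\ge\eta$ and $P(1/2)=0$, the solution is unique and smooth, with $1/2<g<f$. Outside $U$ it satisfies $g-1/2=\tilde f\rho/(\rho+\eta\rho_*)$, so it is localized.

Let $\Phi$ be the primitive of $P$ vanishing at $1/2$. Strong convexity gives

$$\Phi(g^a)\ge\Phi(g)+P(g)(g^a-g)+\tfrac\eta2(g^a-g)^2.$$

For finite $a$, the Lebesgue integrals of $\Phi(g^a)$ and $\Phi(g)$ agree. Hence

$$\psi(a)=\rho_*\iint P(g)(g-g^a)\ge\frac{\eta\rho_*}2\iint(g-g^a)^2>0\qquad(a\ne0). \tag{18}$$

Also $\psi(\infty)=\rho_*\iint P(g)(g-1/2)>0$. Integration by parts gives

$$S=\rho_*\iint P'(g)\nabla g\nabla g^\top.$$

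This matrix is positive definite, because the positive decaying function $g-1/2$ cannot be constant along any spatial direction. Condition (a) follows.

**The trace of $S$.** On $\Omega$ we have $b\ge1/2$, and (12) and (17) give

$$r=2(1-f)P(g)/b\le2P(g)\le2\gamma. \tag{19}$$

Differentiating the equality in (19),

$$\Big(1+\frac{2(1-f)P'(g)}b\Big)\nabla g=\Big(1+\frac{2P(g)}b\Big)\nabla f+\frac{2(1-f)P(g)}{b^2}\nabla b.$$

Since $0\le P(g)\le\gamma$ and $P'\le2\gamma$, this implies $|\nabla f|\le2|\nabla g|+|\nabla b|$.

On $\Gamma$, (19) gives $g\ge0.92$ and hence $P'(g)\ge\gamma$, while (12) gives $\rho_*\ge0.08\rho$. The gradient of $b$ is negligible there. By (14),

$$\operatorname{Tr}S\ge0.08\,\gamma\,\langle\mathbf 1_\Gamma,|\nabla g|^2\rangle\ge c\gamma=c\sqrt d\,\eta.$$

**Condition (b).** Introduce the shift-invariant norm $\|h\|_*^2=\rho_*\iint h^2$. By (13) and (14),

$$\|P(g)\|_*\le\eta\|\tilde f\|_*+\gamma\sqrt{\rho_*|U|}\le C\eta.$$

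Using (19) on $\Omega$ and $r\le\tilde f$ outside it, we also have $\|r\|_*\le C\eta$ for large $L$. Cauchy–Schwarz gives

$$\langle r,r^a\rangle=\rho_*\iint P(g)r^a\le C\eta^2.$$

If $\gamma$ is below a sufficiently small universal constant, (13), (14) and (19) give

$$\langle r,1\rangle=\rho_*\iint P(g)\ge\eta\rho_*\iint_{[0,1]\times\Omega}(\tilde f-2\gamma)\ge c\eta.$$

Therefore, for every $a\in\mathbb A$,

$$\langle r,g-v^a\rangle=\psi(a)-\langle r,r^a\rangle+\kappa\langle r,f^a\rangle\ge\tfrac12c\kappa\eta-C\eta^2.$$

This is positive when $\kappa$ is a large universal multiple of $\eta$. Decreasing the constant in the statement ensures $\kappa\le1/2$.

**Condition (c).** All functions in this step are evaluated at $t=1$, and integrals are spatial. Let $H(z)=z/(2(1-z))$, so that $\rho f=\rho_*bH(f)$. For $a\ne0$,

$$\frac1{\rho_*}\int\rho f(f-f^a)=\int H(f)(f-f^a)+\int(1-b)H(f)(\tilde f^a-\tilde f). \tag{20}$$

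Since $H'\ge2$ on $[1/2,1)$, the argument for (18) bounds the first term below by $\int(f-f^a)^2$. Take $n=\lceil4L/|a|\rceil\le5L/[a]$. On the unit ball around $c_1$, we have $\tilde f\ge c_d>0$, whereas $\tilde f^{na}$ is negligible. The triangle inequality in $L^2(dx)$ gives

$$\int(f-f^a)^2\ge n^{-2}\int(f-f^{na})^2\ge c_d'L^{-2}[a]^2. \tag{21}$$

In the second term of (20), evenness allows us to replace $\tilde f^a$ by $(\tilde f^a+\tilde f^{-a})/2$. Since $|\xi|\le2L$,

$$\nabla^2\log\tilde f(x)=\operatorname{Cov}(\xi\mid\overline X_1=x,Q=1)-\operatorname{Cov}(\xi\mid\overline X_1=x)\succeq-4L^2I.$$

The arithmetic–geometric mean inequality then gives $(\tilde f^a+\tilde f^{-a})/2\ge\tilde f e^{-2L^2|a|^2}$. Moreover, $H(f)\tilde f\le\Sigma/b$. The second term of (20) is therefore at least

$$-2L^2[a]^2\int(1-b)\Sigma/b.$$

This integral is negligible. On $\Omega$, use $\int\Sigma=|A|$ and the negligibility of $1-b$; outside $\Omega$, use (13). For large $L$, (21) dominates uniformly in $a$, which proves (c). ∎

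## B Proof of Theorem 2

Write $f=f^*$, $u=f^{\rm reg}$ and $e=u-f$. Then $|e|\le1$ and $\|e\|=\varepsilon$.

**Comparison with shifts.** Convexity and shift invariance give the optimality condition $\langle e,u^a-u\rangle\ge0$ for every $a$. Since $(e^a-e)^2=(e^a)^2-e^2-2e(e^a-e)$,

$$\|e^a-e\|^2\le\iint e^2(\rho^{-a}-\rho)+2\langle e,f^a-f\rangle.$$

Sum over the $2d$ shifts of length $\tau$ along the coordinate axes and divide by $2\tau^2$. As $\tau\to0$, the second difference quotients of $\rho$ converge in $L^1$. Those of $f$ converge boundedly, because $\xi$ is bounded.

The first difference quotients of $e$ are therefore bounded in weighted $L^2$. Since $\rho$ is positive and continuous, their weak limits are the distributional derivatives of $e$. Weak lower semicontinuity gives

$$\|\nabla e\|^2\le\tfrac12\langle e^2,\Delta\rho/\rho\rangle+\langle e,\Delta f\rangle\le\varepsilon\Big(\tfrac12\|\Delta\rho/\rho\|+\|\Delta f\|\Big). \tag{22}$$

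**Gaussian estimates.** Write $\overline X_t=\xi+\sigma_tZ$ with $\sigma_t\ge\sigma$, and let $\mathbb E_x$ denote conditioning on $\overline X_t=x$. Differentiating the Gaussian kernel gives

$$\nabla\log\rho=-\frac{\mathbb E_xZ}{\sigma_t},\qquad \nabla f=-\frac{\mathbb E_x[(Q-f)Z]}{\sigma_t},\qquad \frac{\Delta\rho}\rho=\frac{\mathbb E_x[|Z|^2-d]}{\sigma_t^2},$$

$$\Delta f=\frac{\mathbb E_x[(Q-f)(|Z|^2-d)]}{\sigma_t^2}-2\nabla\log\rho\cdot\nabla f.$$

Put $M=\mathbb E_x|Z|$ and $W=\sigma^{-2}\mathbb E_x\big||Z|^2-d\big|$. Both $|\nabla\log\rho|$ and $|\nabla f|$ are at most $M/\sigma$, and $\|W\|\le\sqrt{2dT}/\sigma^2$. Jensen's inequality gives

$$M(M-\sqrt d)_+\le(M^2-d)_+\le\sigma^2W.$$

Hence $R:=M|\nabla f|/\sigma$ satisfies $R\le\sqrt d\,|\nabla f|/\sigma+W$. The martingale bound (7) holds here as well, so

$$\|R\|\le\frac{\sqrt d}{2\sigma}+\frac{\sqrt{2dT}}{\sigma^2}.$$

We have $|\Delta\rho/\rho|\le W$ and $|\Delta f|\le W+2R$. Substituting into (22) and using $\frac72\sqrt2<5$ proves (4).

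**Terminal KL.** The difference of the guidance drifts is $(\nabla e-e\nabla f/f)/u$, which is bounded under the additional hypotheses. Girsanov's theorem, data processing and $d\mu_t^q/d\nu_t\le(m+1)/m$ give

$$D_{\rm KL}(\mu_T^q\|\mu^u)\le\frac{m+1}{m^3}\Big(\|\nabla e\|^2+m^{-2}\langle e^2,|\nabla f|^2\rangle\Big).$$

Finally, $|\nabla f|^2\le R$ and $|e|\le1$, so $\langle e^2,|\nabla f|^2\rangle\le\varepsilon\|R\|\le K\sqrt d\,\varepsilon$. This proves (5). ∎

## C Proof of Proposition 1

We use backward induction, starting from $u_n=\Pi_nQ$. Fix $h\in\mathcal X$ and let $\bar h$ be its convolution with $N(0,(t_{j+1}-t_j)I)$. This is an average of shifts of $h$, so it lies in the finite-dimensional space $\mathcal X$.

The forward increment $\overline X_{t_j}-\overline X_{t_{j+1}}$ is independent of $(\overline X_{t_{j+1}},Q)$. If $u_{j+1}=\Pi_{j+1}Q$, then

$$\mathbb E[u_{j+1}(\overline X_{t_{j+1}})h(\overline X_{t_j})]=\mathbb E[(u_{j+1}\bar h)(\overline X_{t_{j+1}})]=\mathbb E[Q\bar h(\overline X_{t_{j+1}})]=\mathbb E[Qh(\overline X_{t_j})].$$

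The TD and regression normal equations at level $j$ are therefore the same, and $u_j=\Pi_jQ$. ∎
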